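# Rearrangements of Dense Sequences and Applications to Nested Positive Cubature

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Davis, every dense sequence in a region of integration has an initial segment which supports a positive cubature formula of degree $k$. We ask how short these segments can be made, for all $k$ at once, by reordering the sequence. Suppose the region is a convex body or the closure of a bounded Lipschitz domain in $\mathbb R^d$, and the weight function is positive almost everywhere. Then every dense sequence has a rearrangement whose first $(1+o(1))\dim P_k$ points suffice. The constant 1 cannot be lowered in general.

For an arbitrary chain of $n$-dimensional function spaces satisfying the hypotheses of Davis, the best constant is 2, although freely chosen nodes always achieve the bound $n$. For polynomials in one variable, the excess over $n$ can be made to grow arbitrarily slowly, but it cannot always be kept bounded.

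**1. Introduction.** Let $D$ be a compact metric space, and let $\varphi_1,\varphi_2,\ldots$ be linearly independent continuous real functions on $D$ with $\varphi_1>0$. Let $\Phi_n$ be the span of the first $n$ of them. Let $L$ be a linear functional on $\bigcup\Phi_n$ such that $Lf>0$ whenever $f\ge0$ and $f\not\equiv0$. These are our standing assumptions. Following Wilhelmsen [14], we call $T\subset D$ a *Tchakaloff set* for a space $\Phi$ if there is a rule

$$Lf=\sum_i\lambda_if(x_i),\qquad f\in\Phi, \tag{1}$$

with finitely many nodes $x_i\in T$ and weights $\lambda_i>0$.

Given a sequence of distinct points, let $m^*(\Phi)$ be the length of its shortest initial segment which is a Tchakaloff set for $\Phi$, and write $m^*(n)=m^*(\Phi_n)$. This number appears in [14, Section 5], where it limits the search made by the nearest point algorithm and only its finiteness is needed. It also measures the cost of the sequence as a nested integration scheme: the first $m^*(n)$ values of an integrand supply positive rules for all of $\Phi_1,\ldots,\Phi_n$.

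For a single $n$, one can move $n$ suitable points to the front. The difficulty is to serve every $n$ with one ordering, and it arises in two forms.

A. Choose a sequence in $D$ so that $m^*(n)$ is small for all $n$.

B. Given a dense sequence, such as the successively refined grids of [14], rearrange it so that $m^*(n)$ is small for all $n$.

In A, the bound $m^*(n)\le n$ can always be attained. In B, one can always attain $(2+o(1))n$, and for some function systems no smaller constant is possible. Our main result is that this loss does not occur for polynomial cubature. On convex or Lipschitz regions, with a weight positive almost everywhere, every dense sequence has a rearrangement with $m^*=(1+o(1))n$ or less. For polynomials in one variable, the bound $n+2+h(n)$ is attainable for any prescribed nonnegative nondecreasing $h\to\infty$.

For comparison, equally spaced points on an interval form a Tchakaloff set only when their number is of order at least $n^2$ (Wilson [15]); see [13] for grids in convex sets. Glaubitz [8] and Bělík, Narayan and Turnage [1] treat equidistributed and random points, one space at a time. Patterson's extensions [11] are nested, but they do not exist for every weight.

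The closest work is that of van den Bos and his coauthors. In [2], nested positive rules are obtained by removing nodes from a given rule. This gives a finite family, which cannot go beyond the degree of the starting rule. In the other direction, a positive interpolatory rule may admit no positive extension by one node, and may need as many new nodes as it already has [3]. The extension procedure of [4] guarantees at most $n$ new nodes in passing to $\Phi_n$; applying it each time the dimension doubles gives the bound $4n$. We know of no earlier treatment of B.

Section 2 collects the tools. General systems are treated in Section 3, and one variable in Section 4. The main result is prepared in Section 5 and proved in Section 6. Section 7 contains the examples which show that the bounds are sharp.

**2. Background and Preliminaries.** The existence of (1) goes back to Tchakaloff [12]. We use the theorem of Davis [7] in the form given in [14]. Throughout, $S=\{s_i\}_{i=1}^\infty$ is a dense sequence of distinct points of $D$.

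THEOREM 1 (DAVIS). *For each $n$, some initial segment of $S$ is a Tchakaloff set for $\Phi_n$.*

*Property P1* (Carathéodory). A nonnegative combination of evaluations $\delta_x$ agrees, on an $n$-dimensional space, with a nonnegative combination of at most $n$ of them.

The remaining properties concern the space $P_k$ of polynomials of total degree at most $k$ on $D\subset\mathbb R^d$. Put $n_k=\dim P_k$ and normalize $L1=1$. We write $\|\cdot\|$ for the maximum norm on $D$ and for its dual norm. A compact set $X\subset D$ has *$k$-margin* $\rho>0$ if

$$Lf\ge\rho\|f\|\quad\text{for every } f\in P_k \text{ which is nonnegative on } X .$$

Necessarily $\rho\le1$. The property persists if $X$ is enlarged or if $k$ or $\rho$ is lowered. Suppose that $X$ has $k$-margin $\rho$.

*Property P2.* If $f\in P_k$, $\tau\ge0$ and $f\ge-\tau$ on $X$, then $Lf\ge\rho\|f\|-2\tau$. To see this, apply the definition to $f+\tau$.

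*Property P3.* If $G\in P_k^*$ and $\|G\|\le\rho$, then $L-G$ is a nonnegative combination of evaluations at points of $X$. This follows by separation, since the cone of such combinations is closed. In particular, $X$ is a Tchakaloff set for $P_k$ and has at least $n_k$ points.

*Property P4.* There is a $\delta>0$ such that any finite subset of $D$ which comes within $\delta$ of every point of $X$ has $k$-margin $\rho/2$. This follows from P2 and the equicontinuity of the unit ball of $P_k$.

We write $|E|$ for the cardinality of a finite set and $\operatorname{vol}E$ for Lebesgue measure.

*Property P5* (Brudnyi and Ganzburg [5]). Let $V\subset\mathbb R^d$ be a convex body, and let $E\subset V$ be measurable with $\operatorname{vol}E\ge\lambda\operatorname{vol}V$, $0<\lambda\le 1$. Then

$$\sup_V|f|\le\beta(\lambda)^k\sup_E|f|,\qquad f\in P_k,$$

where $\beta(\lambda)$ depends only on $d$ and $\lambda$, and $\beta(\lambda)\to1$ as $\lambda\to1$.

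Call a compact set $D\subset\mathbb R^d$ *admissible* if it is a union of convex bodies whose volumes have a positive lower bound. Convex bodies and closures of bounded Lipschitz domains are admissible. The boundary of an admissible set has measure zero, because none of its points is a density point of the boundary. Applying P5 to a body containing a maximum point of $|f|$ gives the following.

*Property P6.* If $D$ is admissible and $\gamma>0$, there is a $v\in(0,1)$ such that $\|f\|\le e^{\gamma k}\sup_E|f|$ for all $k$, all $f\in P_k$, and all measurable $E\subset D$ with $\operatorname{vol}(D\setminus E)\le v\operatorname{vol}D$.

**3. General Function Systems.** We begin with the node removal used in [2].

LEMMA 1. *A Tchakaloff set for $\Phi_N$ contains points $x_1,\ldots,x_N$, possibly repeated, such that $\{x_1,\ldots,x_n\}$ is a Tchakaloff set for $\Phi_n$ for every $n\le N$.*

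*Proof.* By P1 it contains sets $T_N\supset T_{N-1}\supset\cdots\supset T_1$ such that $T_n$ is a Tchakaloff set for $\Phi_n$ with at most $n$ points. List $T_1$, then $T_2\setminus T_1$, and so on, and pad the list at its end. ∎

Compactness removes the restriction to finite $N$.

THEOREM 2. *There is a sequence of distinct points of $D$ with $m^*(n)\le n$ for every $n$.*

*Proof.* Let $F_n\subset D^{\mathbb N}$ consist of the sequences whose first $n$ terms form a Tchakaloff set for $\Phi_n$. The weights in (1) are at most $L\varphi_1/\min\varphi_1$, so $F_n$ is closed. By Theorem 1 and Lemma 1, any finitely many of the $F_n$ have a common point. Hence all of them do. Deleting repetitions only moves points forward. If the resulting list is finite, append further points of $D$ arbitrarily. ∎

In one variable, the conclusion holds on unbounded intervals as well, and so covers the Hermite and Laguerre weights.

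COROLLARY. *Let $\mu$ be a positive measure with finite moments and infinite support on a closed interval $J$, possibly unbounded. There is a sequence of distinct points of $J$ such that, for every $n$, the interpolatory rule for $\mu$ on the first $n$ points has nonnegative weights.*

*Proof.* Take $\Phi_n=P_{n-1}$ and apply Lemma 1 to the $N$-point Gauss rule. Let $N\to\infty$ along a subsequence on which all weights converge and each node converges in $J$ or tends to infinity in modulus.

Suppose that $e$ of the first $n$ nodes escape to infinity. If $e=0$, the limiting rule is exact on $\Phi_n$. If $e=1$, the contribution of the escaping node to the moment of order $n-1$ is bounded, so its contributions to lower moments tend to zero. If $e\ge2$, the same reasoning applies to whichever of the orders $n-1$, $n-2$ is even. Thus the $n-e$ finite limits form a Tchakaloff set for $\Phi_{n-\min(e,2)}$, and hence for $\Phi_{n-e}$.

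A rule with $r$ distinct nodes cannot be exact for degree $2r$, so there are infinitely many distinct finite limits. Delete the infinite terms, and then the repetitions. ∎

These arguments do not solve B, since the limits need not belong to $S$. From now on, $h$ is any nonnegative nondecreasing function tending to infinity.

THEOREM 3. *Every dense sequence has a rearrangement with $m^*(n)\le2n+h(n)$ for all $n$.*

*Proof.* Choose $N_1<N_2<\cdots$ with $h(N_j)\ge\sum_{i<j}(N_i+1)$. Let the $j$th block consist of $N_j$ points of $S$ supplied by Lemma 1, followed by $s_j$. Concatenate the blocks and delete repetitions. For $n\le N_1$ we have $m^*(n)\le n$. For $N_j<n\le N_{j+1}$,

$$m^*(n)\le\sum_{i\le j}(N_i+1)+n\le 2n+h(n).\qquad∎$$

The factor 2 is the price of abandoning one block for the next. Example 2 will show that it cannot be avoided in general.

**4. Polynomials in One Variable.** Let $D\subset\mathbb R$ and $\Phi_n=P_{n-1}$. We first make the sequence of Theorem 2 stable under perturbation.

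LEMMA 2. *There is a sequence of distinct points of $D$ whose first $n+2$ terms have a positive $(n-1)$-margin for every $n\ge1$.*

*Proof.* Take the sequence of Theorem 2. Let $X_m=\{x_1,\ldots,x_m\}$, and let $\nu_m$ be the unique rule on $X_m$ exact on $\Phi_m$, regarded as a nonnegative measure. Call $m\ge2$ a *break* if $\nu_m\ne\nu_{m-1}$. No rule integrates the square of its node polynomial exactly. Hence there are infinitely many breaks, and the first is at most 3. At a break, $\nu_m-\nu_{m-1}$ is a nonzero multiple of the divided difference on $X_m$, so its weights alternate strictly in sign.

Let $p<q$ be consecutive breaks, and put $\nu=\nu_p=\nu_{q-1}$. The measure $\nu_{p-1}-\nu$ alternates on $X_p$, and $\nu_q-\nu$ alternates on $X_q$. Each is negative only at points where $\nu$ is positive. Reorder $x_{p+1},\ldots,x_q$ increasingly. This leaves $X_p$ and $X_q$ unchanged, so it can be done for all consecutive breaks at once.

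For $p\le m\le q$ there is now a $c$ such that

$$X_m=\{x\in X_q:x\le c\}\cup\{x\in X_p:x>c\}.$$

Give the first part the signs of $\nu_q-\nu$, and the second those of $\nu_{p-1}-\nu$. Alternation can fail only at the junction, so some $m-1$ of these points have alternating signs. Add to $\nu$ a small multiple of the divided difference on these points, with these signs. The result is a nonnegative rule on $X_m$, exact on $\Phi_{m-2}$, with at least $m-1$ positive weights.

Consequently, a nonzero $f\in\Phi_{m-2}$ which is nonnegative on $X_m$ has $Lf>0$. Compactness of the unit sphere gives a positive margin. ∎

THEOREM 4. *If $D\subset\mathbb R$ and $\Phi_n=P_{n-1}$, every dense sequence has a rearrangement with $m^*(n)\le n+2+h(n)$ for all $n$.*

*Proof.* Take $\{x_i\}$ from Lemma 2. By P3 and P4 there are decreasing numbers $\delta_n>0$ such that any finite subset of $D$ coming within $\delta_n$ of each of $x_1,\ldots,x_{n+2}$ is a Tchakaloff set for $\Phi_n$. Choose $0=N_0<N_1<\cdots$ with $N_1\ge3$ and

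$$h(N_j-1)\ge\sum_{i=1}^j(N_{i-1}+1).$$

At stage $j\ge1$, list points of $S$ within $\delta_{N_{j+1}}$ of $x_i$, first for $i=N_{j-1}+1,\ldots,N_j$ and then for $i=1,\ldots,N_{j-1}$. End the stage with $s_j$.

Suppose $N_j<n+2\le N_{j+1}$, where $j\ge0$. Stop in stage $j+1$, just after the approximation to $x_{n+2}$. The list then comes within $\delta_n$ of each of $x_1,\ldots,x_{n+2}$. Its length is

$$n+2+\sum_{i=1}^j(N_{i-1}+1)\le n+2+h(n).$$

Delete repetitions to obtain the rearrangement. ∎

**5. Nested Sets for a Finite Range of Degrees.** In this section and the next, $D$ is admissible and

$$Lf=\int_D\omega(x)f(x)\,dx,\qquad \omega\in L^1(D),\quad\omega>0\text{ almost everywhere}. \tag{2}$$

We may assume that $D\subset[0,1]^d$ and $L1=1$.

Sign alternation is no longer available, and the plan is different. We first build nested sets of nearly $n_k$ points for a long but finite range of degrees, with margins which are not exponentially small. In Section 6 these margins will let us pass from one such family to the next gradually, by moving a hyperplane across $D$.

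LEMMA 3. *The largest $k$-margin $\rho_k$ of $D$ satisfies $\rho_k=e^{-o(k)}$. If $W\subset P_k$ has dimension $q\ge1$, there is a probability measure $\sigma$ on at most $2q+1$ points of $D$ which agrees with $L$ on $W$. Its support includes points $z_1,\ldots,z_q$ such that*

$$\sigma(\{z_j\})\ge\rho_k/q,\qquad \|g\|\le\sum_j|g(z_j)|\quad(g\in W). \tag{3}$$

*Proof.* Let $f\in P_k$, $k\ge1$, be nonnegative on $D$ with $\|f\|=1$. By P6, $f>e^{-2\gamma k}$ on a set of measure greater than $v\operatorname{vol}D$. The integral of $\omega$ over any such set is at least some $c(\gamma)>0$. Hence $\rho_k\ge c(\gamma)e^{-2\gamma k}$ for every $\gamma>0$.

Choose $z_1,\ldots,z_q$ to maximize the modulus of the interpolation determinant of $W$. The Lagrange functions then have norm 1, which gives the second inequality in (3). By P3, $L-(\rho_k/q)\sum\delta_{z_j}$ is a nonnegative combination of evaluations. Reduce it to $q+1$ points by applying P1 to the span of $W$ and 1. ∎

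Taking $W=P_k$ gives a set of at most $3n_k$ points with $k$-margin $\rho_k/n_k$.

Removing points by P1 may destroy the margin, because $L$ may lie close to the span of a few evaluations. Perturbing the right-hand side is the classical remedy for such degeneracy [6]. Here the perturbation must use few nodes and must work for exponentially many spans at once.

LEMMA 4. *Let $0<\varepsilon<1/2$ and $\gamma>0$. For all large $k$, the following holds with $n=n_k$. Given $0<\rho\le1$ and $X\subset D$ with $|X|\le3n$, there is a nonnegative combination $G$ of at most $\varepsilon n$ evaluations such that $\|G\|\le\rho$ and*

$$\operatorname{dist}\bigl(L-G,\ \operatorname{span}\{\delta_y:y\in Y\}\bigr)\ge\rho e^{-3\gamma k} \tag{4}$$

*in $P_k^*$, for every $Y\subset X$ with $|Y|\le(1-\varepsilon)n$.*

*Proof.* Consider those closed cubes of a grid of mesh $c/k$ which lie in $D$. Fix $c$ so that their number $q$ satisfies $q/n\to\varepsilon/2$. They cover all of $D$ but a set of measure $o(1)$. Take $v$ from P6 and put $p=\lfloor vq/2\rfloor$. For large $k$ we have $c_1n\le p<\varepsilon n$, with $c_1>0$ fixed. Fix $\theta>0$ so that $(4\theta)^{c_1/2}\le2^{-4}$.

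We first prove a local estimate. If $k$ is large, $f\in P_k$, $\|f\|=1$, and one of the cubes $Q$ satisfies $\sup_Q|f|\ge e^{-\gamma k}$, then

$$\operatorname{vol}\{x\in Q:|f(x)|<e^{-2\gamma k}\}<\theta\operatorname{vol}Q. \tag{5}$$

Since $D$ contains a fixed cube, the Chebyshev growth estimate in each variable gives $|f|\le B^k$ on the complex polydisc of radius 2, with $B=B(D)$. Let $T$ be the Taylor polynomial of $f$ of degree $N=\lceil k/\sqrt{\log k}\,\rceil$ at the center of $Q$. Cauchy's estimate on complex lines through the center shows that, for large $k$,

$$|f-T|\le B^k(c\sqrt d/k)^N\le e^{-2\gamma k}\quad\text{on }Q.$$

If (5) failed, P5 applied to $T$ would give $\sup_Q|f|\le(2\beta(\theta)^N+1)e^{-2\gamma k}$. This is less than $e^{-\gamma k}$ for large $k$, because $N=o(k)$. So (5) holds.

Now choose $z_Q\in Q$ and $t_Q\in[0,1]$ uniformly and independently, and set

$$G=\frac\rho q\sum_Qt_Q\delta_{z_Q}.$$

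Fix $Y$. The polynomials in $P_k$ which vanish on $Y$ form a space of dimension at least $\varepsilon n$. For $i=1,\ldots,p$ in turn, choose in this space an $f_i$ of norm 1 which vanishes at $z_{Q_1},\ldots,z_{Q_{i-1}}$. The cubes other than $Q_1,\ldots,Q_{i-1}$ cover all but a fraction $v$ of $D$. By P6, one of them, $Q_i$, satisfies $\sup_{Q_i}|f_i|\ge e^{-\gamma k}$. Make these choices by a fixed measurable rule, using only the points already inspected.

Call step $i$ a success if $|f_i(z_{Q_i})|\ge e^{-2\gamma k}$. By (5), its conditional probability of failure is at most $\theta$. The probability of at least $p/2$ failures is therefore at most $2^p\theta^{p/2}=(4\theta)^{p/2}$.

Otherwise, the set $I$ of successes has at least $p/2$ elements. Condition on all the $z_Q$, and on all the $t_Q$ except the $t_{Q_i}$ with $i\in I$. The map

$$(t_{Q_i})_{i\in I}\longmapsto\bigl((L-G)f_i\bigr)_{i\in I}$$

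is affine. Its matrix is triangular, with diagonal entries of modulus at least $\rho e^{-2\gamma k}/q$. If (4) fails for $Y$, every coordinate of the image has modulus less than $\rho e^{-3\gamma k}$. This has conditional probability at most $(2qe^{-\gamma k})^{|I|}$, which is at most $(4\theta)^{p/2}$ for large $k$.

There are at most $2^{3n}$ sets $Y$. Hence (4) fails for some $Y$ with probability at most $2^{3n}\cdot2\cdot2^{-4n}<1$. ∎

The next lemma is a version of P1 which nearly preserves the margin, at the cost of a few new points.

LEMMA 5. *Let $0<\varepsilon<1/2$. For all large $k$, if $X$ has $k$-margin $\rho$ and $|X|\le3n_k$, there are sets $X'\subset X$ and $Z\subset D$ such that $|X'|\le n_k$, $|Z|\le4\varepsilon n_k$, and $X'\cup Z$ has $k$-margin $\rho e^{-\varepsilon k}$.*

*Proof.* Write $n=n_k$. Take $G$ from Lemma 4 with $\gamma=\varepsilon/4$, and put $\tau=\rho e^{-3\gamma k}$. By P3 and P1,

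$$L-G=\sum_{x\in X'}a_x,\qquad a_x=\lambda_x\delta_x,\quad\lambda_x>0,\quad X'\subset X,\quad|X'|\le n.$$

Let $r=\lfloor(1-\varepsilon)n\rfloor$. By (4), the $a_x$ span a space of dimension greater than $r$.

John's theorem [10] gives a Euclidean norm on $P_k^*$ lying between $\|\cdot\|$ and $\sqrt n\,\|\cdot\|$. Choose an $r$-element set $Y\subset X'$ whose vectors $a_y$ span a parallelepiped of greatest Euclidean volume. For $y\in Y$, let $V_y$ be the span of the other $r-1$ vectors. By maximality, no $a_x$ is farther from $V_y$ than $a_y$ is, in the Euclidean norm. Their sum is at distance at least $\tau$ by (4), so $a_y$ is at Euclidean distance at least $\tau/n$. By duality there are $g_y\in P_k$ with

$$\lambda_yg_y(y)=1,\qquad g_y=0\text{ on }Y\setminus\{y\},\qquad\|g_y\|\le A\equiv n^{3/2}/\tau .$$

Apply Lemma 3 to the space $W$ of polynomials in $P_k$ vanishing on $Y$. Its dimension is $q=n-r<\varepsilon n+1$. Let $Z$ consist of the nodes of $G$ and of $\sigma$. Then $|Z|\le3\varepsilon n+3\le4\varepsilon n$.

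Suppose $f\in P_k$ is nonnegative on $X'\cup Z$. Then $Lf\ge\sum_{y\in Y}\lambda_yf(y)\ge0$. The polynomial $g=\sum_{y\in Y}\lambda_yf(y)g_y$ therefore satisfies $\|g\|\le A\,Lf$, and $f-g\in W$. Hence

$$\frac{\rho_k}q\sum_jf(z_j)\le\sigma f=\sigma g+Lf-Lg\le3A\,Lf .$$

Applying (3) to $f-g$, we get

$$\|f\|\le(1+q)\|g\|+\sum_jf(z_j)\le\frac{5nA}{\rho_k}\,Lf .$$

Thus $X'\cup Z$ has $k$-margin $\rho_k\tau/(5n^{5/2})$. This exceeds $\rho e^{-\varepsilon k}$ for large $k$. ∎

LEMMA 6. *Let $0<\varepsilon\le1$ and $R>1$. For every sufficiently large integer $K$, there are sets $X_k\subset S$, $K\le k\le RK$, increasing with $k$, such that $|X_k|\le(1+\varepsilon)n_k$ and $X_k$ has $k$-margin $e^{-\varepsilon k}$.*

*Proof.* Choose $b>1$ with $b^d<1+\varepsilon/2$, and an integer $T$ with $b^T\ge R$. Put $k_i=\lceil b^iK\rceil$ for $0\le i\le T$. For large $K$ we have $n_{k_i}\le(1+\varepsilon/2)n_{k_{i-1}}$.

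Fix $0<\delta\le1/4$. Start with the set described after Lemma 3, at degree $k_T$. For large $K$ it has $k_T$-margin $e^{-\delta k_T}$. Apply Lemma 5, with $\delta$ for $\varepsilon$, at the degrees $k_T,\ldots,k_1$ in turn, each time to the set last obtained. The bound $3n_{k_i}$ on the size holds at each step.

We obtain sets $U_T,\ldots,U_1$ such that $U_i$ has $k_i$-margin $e^{-(T+1)\delta k_T}$. Each step introduces at most $4\delta n_{k_T}$ new points, so

$$|U_1\cup\cdots\cup U_i|\le n_{k_i}+4T\delta n_{k_T}.$$

Let $X_k$ be this union for the least $i\ge1$ with $k\le k_i$. If $\delta$ is small in terms of $\varepsilon$, $b$, $T$ and $d$, and $K$ is large, then $X_k$ has the required size and has $k$-margin $2e^{-\varepsilon k}$. Finally, replace each point by a sufficiently close point of $S$, the same one for all $k$, and use P4. ∎

**6. The Rearrangement.** Let $\xi=\xi(x)\in[0,1]$ be the first coordinate of $x$. For finite sets $A,B\subset D$, real $t$ and $w>0$, define

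$$[A,B]_{t,w}=\{x\in A:\xi\ge t-w\}\cup\{x\in B:\xi\le t+w\}.$$

LEMMA 7. *If $A$ and $B$ have $(k+l)$-margin $\rho$, and $e^{-2lw^2}\le\rho/8$, then $[A,B]_{t,w}$ has $k$-margin $\rho/2$.*

*Proof.* Put $\tau=e^{-2lw^2}$ and

$$\chi=\sum_{0\le i\le l,\ i\ge tl}\binom li\xi^i(1-\xi)^{l-i}.$$

Then $0\le\chi\le1$ on $D$. By Hoeffding's inequality [9], $\chi\le\tau$ where $\xi<t-w$, and $1-\chi\le\tau$ where $\xi>t+w$.

Let $f\in P_k$ have norm 1 and be nonnegative on $[A,B]_{t,w}$. Then $\chi f\ge-\tau$ on $A$, and $(1-\chi)f\ge-\tau$ on $B$. By P2,

$$Lf\ge\rho\bigl(\|\chi f\|+\|(1-\chi)f\|\bigr)-4\tau\ge\rho/2.\qquad∎$$

We must also know that the overlap in this construction contains few points.

LEMMA 8. *Suppose $A_k$ has $k$-margin $e^{-k}$, $|A_k|\le(1+o(1))n_k$, and $u_k\to0$. Then only $o(n_k)$ points of $A_k$ satisfy $|\xi-t|\le u_k$, uniformly in $t$.*

*Proof.* By P6 there is an $a>0$ such that, for all $t$ and all $f\in P_k$, the supremum of $|f|$ over the part of $D$ where $|\xi-t|\ge a$ is at least $e^{-k}\|f\|$. Fix $0<\eta<1$, put $l=\lceil\eta k\rceil$, and let $w=ae^{-3/\eta}$.

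Suppose fewer than $n_{k-l}$ points of $A_k$ lie outside the slab $|\xi-t|\le w$. Then some $f\in P_{k-l}$ of norm 1 vanishes at all of them. Let $g=\pm(\xi-t)^lf$, with the sign chosen so that $Lg\le0$. We have $|g|\le w^l$ on $A_k$ and $\|g\|\ge a^le^{-k}$. Now P2 gives

$$a^le^{-2k}\le2w^l\le2a^le^{-3k},$$

which is false for $k\ge1$.

Thus the slab contains at most $|A_k|-n_{k-l}\le(1-(1-\eta)^d+o(1))n_k$ points. Since $u_k\le w$ eventually and $\eta$ is arbitrary, the lemma follows. ∎

We can now prove the main result.

THEOREM 5. *Let $D\subset\mathbb R^d$ be admissible, and let $L$ be given by (2). Every dense sequence in $D$ has a rearrangement for which*

$$m^*(P_k)\le(1+o(1))\dim P_k\qquad(k\to\infty).$$

*Proof.* For each integer $r\ge2$, let $K(r)$ be a threshold in Lemma 6 for $\varepsilon=1/r$ and $R=r^3$. Put $K_0=K(2)$, $r_0=2$ and $K_{j+1}=r_jK_j$. Here $r_j$, for $j\ge1$, is the largest integer $r$ with $2\le r\le j+1$ and $K(r)\le K_{j-1}$. The $r_j$ are nondecreasing and tend to infinity, and $2K_{j+1}\le r_j^3K_{j-1}$.

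For each $j\ge1$, Lemma 6 therefore gives an increasing family

$$X^j_k\subset S,\qquad K_{j-1}\le k\le2K_{j+1},$$

with $\varepsilon=1/r_j$. Choose a nonincreasing function $\varepsilon(k)\to0$, with $k^{-1/2}\le\varepsilon(k)\le1$, such that every $X_k^j$ has at most $(1+\varepsilon(k))n_k$ points and has $k$-margin $e^{-\varepsilon(k)k}$. Set

$$w(k)=\varepsilon(k)^{1/4},\qquad l(k)=\lceil2\varepsilon(k)^{1/2}k\rceil .$$

Take $k_0\ge K_1$ so large that $l(k)\le k$ and $e^{-2\varepsilon(k)k}\le1/8$ for $k\ge k_0$. Let $k^+$ be the maximum of $k'+l(k')$ over $k_0\le k'\le k$. Then $k^+$ is nondecreasing, $k^+\le2k$, and $k^+=k+o(k)$.

For $k\ge k_0$ with $K_j\le k<K_{j+1}$, define

$$t(k)=-1+\frac{3\log(k/K_j)}{\log r_j},\qquad Y_k=[X^j_{k^+},X^{j+1}_{k^+}]_{t(k),w(k)} .$$

As $k$ runs through this range, the hyperplane $\xi=t(k)$ crosses $D$, and family $j+1$ replaces family $j$ behind it. Both sets in the bracket have $(k+l(k))$-margin $e^{-2\varepsilon(k)k}$, while $e^{-2l(k)w(k)^2}\le e^{-4\varepsilon(k)k}$. By Lemma 7 and P3, $Y_k$ is a Tchakaloff set for $P_k$.

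It remains to estimate

$$N(k)=|Y_{k_0}\cup\cdots\cup Y_k|.$$

Families $j$ and $j+1$ each contribute at most $2n_{2k}$ points, and family $i<j$ contributes at most $2n_{2K_{i+1}}$. Since the $K_i$ grow at least geometrically, $N(k)\le Ck^d$ for a constant $C$. Fix $0<\theta<1$. The sets $Y_{k'}$ with $k'\le\theta k$ contribute at most $C\theta^dk^d$ points. We claim that those with $\theta k<k'\le k$ contribute at most $(1+o(1))n_k$.

Suppose first that $\theta k<K_j$. Then every such $k'$ is within a factor $1/\theta$ of $K_j$. So $t(k')=2-o(1)$ if $k'<K_j$, and $t(k')=-1+o(1)$ if $k'\ge K_j$. In both cases $Y_{k'}\subset X^j_{k^+}$ for large $k$, and the claim follows.

Suppose next that $\theta k\ge K_j$. Write $A=X^j_{k^+}$, $B=X^{j+1}_{k^+}$ and $t=t(k)$. For the degrees in question, $t(k')=t-o(1)$ and $w(k')=o(1)$ uniformly. Hence all the sets $Y_{k'}$ lie in $H=[A,B]_{t,u}$, for some $u=o(1)$ with $u\ge w(k)$.

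Consider also the opposite combination $H'=[B,A]_{t,w(k)}$. By Lemma 7 and P3, $|H'|\ge n_k$. In bounding $|H|+|H'|$ by counting the points taken from $A$ and from $B$, a point of either set is counted twice only if it lies in the slab $|\xi-t|\le u$. By Lemma 8,

$$|H|+|H'|\le|A|+|B|+o(n_k)\le(2+o(1))n_k .$$

Therefore $|H|\le(1+o(1))n_k$, and the claim is proved.

Since $\theta$ is arbitrary, $N(k)\le(1+o(1))n_k$. List $Y_{k_0},Y_{k_0+1},\ldots$ in order, insert $s_i$ after $Y_{k_0+i^2}$, and delete repetitions. This is a rearrangement of $S$, and $m^*(P_k)\le N(k)+\sqrt k$. ∎

The theorem applies to the hexagon, quarter disc and simplex of [14], with the grid points used there. After rearrangement, the nearest point algorithm finds its rule among the first $(1+o(1))n_k$ of them. We do not obtain a rate for the $o(1)$ term, and we make no claim that the rearrangement is cheap to compute.

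**7. Examples.** The following examples show in what sense the bounds above are best possible.

*Example 1. The constant 1.* Let $D$ and $L$ be as in Theorem 5. We construct a dense sequence all of whose rearrangements have $m^*(P_k)\ge n_k$ for every $k$.

Choose its points one at a time, maintaining the condition that $L$ is not, on any $P_k$, a linear combination of fewer than $n_k$ evaluations at chosen points. For each $k$ and each set $Y$ of at most $n_k-2$ chosen points, take a nonzero $f\in P_k$ which vanishes on $Y$ and has $Lf=0$. If $f(x)\ne0$, any representation of $L$ on $Y\cup\{x\}$ has coefficient zero at $x$, and so none exists. The next point therefore need only avoid countably many null sets. As $D$ is the closure of its interior, the sequence can be made dense.

For $D\subset\mathbb R$ and $\Phi_n=P_{n-1}$, *every* sequence has $m^*(n)\ge n$ infinitely often. Otherwise, for large $n$, the rules for $\Phi_n$ and $\Phi_{n+1}$ would both use only the first $n$ points and would coincide. One finite rule would then be exact for all polynomials, which is impossible. Thus Theorem 2 is sharp.

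*Example 2. The constant 2.* Let $y_l=2^{-l^2}$. For $i\ge1$, let row $i$ consist of $i$ disjoint copies, called branches, of the set $\{0\}\cup\{y_l:l\ge i\}$. Write $y$ for the coordinate on a branch. Let $D$ be the one-point compactification of the disjoint union of the rows, with added point $o$. Let $S$ enumerate the points of the rows where $y>0$.

Denote by $\chi_i$ and $\chi_{ib}$ the indicators of row $i$ and of its $b$th branch. The functions $\varphi$ come in groups. Group 1 consists of $1$ and $\chi_1$, with $L1=3$ and $L\chi_1=1$. For $i\ge2$, group $i$ consists of

$$\chi_i-y\chi_{i-1},\qquad y\chi_i-y^2\chi_{i-1},\qquad y(\chi_{ib}-\chi_{i1})\quad(2\le b\le i),$$

and $L$ vanishes on all of these. Comparing the value at $o$ and the coefficients of $1$, $y^2$ and $y$ on the branches shows that the functions are independent. The first $r$ groups span $\Phi_{n(r)}$, where $n(r)=r(r+3)/2$.

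To check strict positivity, take $l\ge r$. Put mass $y_l^{\,i-1}/i$ at $y=y_l$ on each branch of each row $i\le r$. Put the remainder of the total mass 3, which is at least 1, at $o$. This rule is exact on $\Phi_{n(r)}$. If $f\in\Phi_{n(r)}$ is nonnegative and $Lf=0$, then $f$ vanishes at the nodes of all these rules. Since $f$ is a quadratic in $y$ on each branch and equals $f(o)$ on later rows, $f\equiv0$.

Now fix any rearrangement of $S$. For each $r$, choose a positive rule $\nu_r$ for $\Phi_{n(r)}$ on its first $m^*(n(r))$ points. Exactness and $y>0$ imply that $\nu_r$ has positive mass on every row $i\le r$. Put

$$u_{r,i}=\nu_r(y\chi_i)/\nu_r(\chi_i),$$

and let $\pi_{r,i}$ be the probability measure proportional to $y\chi_i\nu_r$. By exactness, $\pi_{r,i}$ gives mass $1/i$ to each branch, and

$$\int y^{-1}d\pi_{r,i}=\frac1{u_{r,i}}\quad(i\le r),\qquad\int y\,d\pi_{r,i}=u_{r,i+1}\quad(i<r). \tag{6}$$

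Jensen's inequality gives $0<u_{r,1}\le\cdots\le u_{r,r}\le y_r$.

Put $\theta_l=(y_ly_{l+1})^{1/2}$ and $\varepsilon_l=(y_{l+1}/y_l)^{1/2}$. Let $r=r(l)$ be the first index with $u_{r,r}<\theta_l$. Then $r\to\infty$ and $\varepsilon_l\to0$ as $l\to\infty$. For $i<r$ we have $u_{i,i}\ge\theta_l$ and $u_{r,i+1}<\theta_l$. By (6) and Markov's inequality,

$$\pi_{i,i}\{y\le y_{l+1}\}\le\varepsilon_l,\qquad\pi_{r,i}\{y\ge y_l\}\le\varepsilon_l .$$

Thus, in row $i$, the rule $\nu_i$ has at least $(1-\varepsilon_l)i$ nodes with $y\ge y_l$, and $\nu_r$ has at least as many as $(1-\varepsilon_l)i$ with $y\le y_{l+1}$. All these nodes are among the first $m^*(n(r))$ points. Summing over $i<r$ gives

$$m^*(n(r))\ge(1-\varepsilon_l)\,r(r-1).$$

Hence every rearrangement has $\limsup m^*(n)/n\ge2$, and the constant in Theorem 3 is sharp.

*Example 3. The function $h$.* Let $D=[0,1]\cup[3,4]$, $\Phi_n=P_{n-1}$, and

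$$Lf=\int_0^1f(x)\,dx+f(3).$$

Let $S$ be any dense sequence which omits 3. Suppose some rearrangement has $m^*(n)\le n+c$ for all $n$, with $c$ a positive integer. Let $\nu_n$ be a positive rule for $\Phi_n$ on the first $n+c$ points. Let $p_n$ be the monic polynomial whose zeros are those of these points which lie in $[0,1]$.

Both intervals contain infinitely many points of $S$. So $\deg p_n\to\infty$, and $\deg p_{n+1}\le n-2$ for large $n$. The numbers

$$A_n=L\bigl((x-3)p_n\bigr)=\int_0^1(x-3)p_n(x)\,dx$$

satisfy $|A_n|\le3$.

For large $n$, the rule $\nu_n$ is exact for $p_n$, $(x-3)p_n$ and $(x-3)p_{n+1}$. All three vanish at its nodes in $[0,1]$. Since $Lp_n\ge2^{\deg p_n}-1>0$, the rule has a node in $(3,4]$, and hence $A_n>0$. If $p_{n+1}\ne p_n$, then $p_{n+1}\ge2p_n$ on $[3,4]$, so $A_{n+1}\ge2A_n$. Otherwise $A_{n+1}=A_n$. It follows that $A_n\to\infty$, a contradiction.

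Thus the function $h$ in Theorem 4 cannot be replaced by a constant.

---

1. F. BĚLÍK, A. NARAYAN & J. TURNAGE, "Constructive Tchakaloff results and well-conditioned quadrature through randomized least squares," arXiv:2609.09506, 2026.

2. L. M. M. VAN DEN BOS, B. KOREN & R. P. DWIGHT, "Non-intrusive uncertainty quantification using reduced cubature rules," *J. Comput. Phys.*, v. 332, 2017, pp. 418–445.

3. L. M. M. VAN DEN BOS & B. SANDERSE, "A geometrical interpretation of the addition of nodes to an interpolatory quadrature rule while preserving positive weights," *J. Comput. Appl. Math.*, v. 391, 2021, article 113430.

4. L. M. M. VAN DEN BOS, B. SANDERSE, W. A. A. M. BIERBOOMS & G. J. W. VAN BUSSEL, "Generating nested quadrature rules with positive weights based on arbitrary sample sets," *SIAM/ASA J. Uncertain. Quantif.*, v. 8, 2020, pp. 139–169.

5. YU. A. BRUDNYI & M. I. GANZBURG, "On an extremal problem for polynomials in $n$ variables," *Math. USSR-Izv.*, v. 7, 1973, pp. 345–356.

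6. A. CHARNES, "Optimality and degeneracy in linear programming," *Econometrica*, v. 20, 1952, pp. 160–170.

7. P. J. DAVIS, "A construction of nonnegative approximate quadratures," *Math. Comp.*, v. 21, 1967, pp. 578–582.

8. J. GLAUBITZ, "Construction and application of provable positive and exact cubature formulas," arXiv:2108.02848, 2021.

9. W. HOEFFDING, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, v. 58, 1963, pp. 13–30.

10. F. JOHN, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, Interscience, New York, 1948, pp. 187–204.

11. T. N. L. PATTERSON, "The optimum addition of points to quadrature formulae," *Math. Comp.*, v. 22, 1968, pp. 847–856.

12. V. TCHAKALOFF, "Formules de cubatures mécaniques à coefficients non-négatifs," *Bull. Sci. Math.* (2), v. 81, 1957, pp. 123–134.

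13. D. R. WILHELMSEN, "Nonnegative cubature on convex sets," *SIAM J. Numer. Anal.*, v. 11, 1974, pp. 332–346.

14. D. R. WILHELMSEN, "A nearest point algorithm for convex polyhedral cones and applications to positive linear approximation," *Math. Comp.*, v. 30, 1976, pp. 48–57.

15. M. W. WILSON, "Necessary and sufficient conditions for equidistant quadrature formula," *SIAM J. Numer. Anal.*, v. 7, 1970, pp. 134–141.
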